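# Sliced-Wasserstein Barycenters: Hardness for Two Point Clouds and Dimension-Free Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced-Wasserstein distance was introduced to make barycenters of probability measures cheap to compute, but the complexity of the resulting problem has remained unknown. In this study, we prove that it is NP-hard at inverse-polynomial accuracy. This holds for only two point clouds, one of which lies on a line, although the unsliced barycenter of such a pair is obtained by sorting. Under the exponential time hypothesis, the running time must be exponential in the dimension, and even drawing one sample from an approximate barycenter is hard. We complement this with an algorithm that reaches accuracy $\varepsilon$ for any number of measures in $\mathbb R^d$. Its cost is $(1/\varepsilon)^{O(\min\{d,\,\varepsilon^{-4}\log(1/\varepsilon)\})}$ times a fixed polynomial in the input size. The complexity is therefore $2^{\tilde\Theta(d)}$ at high accuracy and $2^{(1/\varepsilon)^{\Theta(1)}}$ in high dimension.

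## 1. Introduction

Averaging probability measures is a basic operation in machine learning, used to mix textures, interpolate shapes and aggregate datasets. Optimal transport provides a natural average, the Wasserstein barycenter (Agueh & Carlier, 2011). It can be computed in polynomial time when the dimension is fixed, but it is NP-hard when both the dimension and the number of measures grow (Altschuler & Boix-Adserà, 2021; 2022).

Rabin et al. (2011) introduced the sliced-Wasserstein distance to obtain a tractable substitute. Their barycenter, developed further by Bonneel et al. (2015), compares measures through one-dimensional projections, for which transport reduces to sorting. The objective is easy to estimate and is usually minimized by stochastic gradient descent on a cloud of particles.

The theory of such methods concerns critical points (Tanguy et al., 2025; Vauthier et al., 2025) or special families such as Gaussians (Thurin et al., 2026). It does not say whether any algorithm can find a global minimizer efficiently. The hardness of the Wasserstein problem does not settle this either, since it rests on a joint coupling of many measures, which slicing removes. We know of no earlier polynomial-time algorithm or hardness result for sliced barycenters in growing dimension.

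In this study, we show that slicing can make the problem harder than the one it replaces. We encode a graph on $n$ vertices as two point clouds in $\mathbb R^{n+3}$. In every sufficiently accurate sliced barycenter of these clouds, at least half of the mass sits on points whose coordinate signs form a maximum cut. The statement concerns the measure itself, so it applies equally to particle methods, flows and generative networks.

We then show that slicing does remove the exponential dependence on the dimension when the accuracy is fixed. Some nearly optimal barycenter lies in a principal subspace of the data whose dimension depends only on the accuracy. For comparison, the reduction of Izzo et al. (2021) for Wasserstein barycenters reaches a dimension that grows logarithmically with the support size. Our algorithm matches the lower bound up to a logarithmic factor in the exponent at high accuracy, and up to the power of $1/\varepsilon$ in the exponent in high dimension.

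## 2. Technical Background

### 2.1. One-dimensional transport and Kantorovich potentials

Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment, and let $W_2$ be the quadratic Wasserstein distance. For $\alpha,\beta\in\mathcal P_2(\mathbb R)$ with quantile functions $Q_\alpha,Q_\beta$,

$$W_2^2(\alpha,\beta)=\int_0^1(Q_\alpha-Q_\beta)^2\,du=\max_{\varphi,\psi}\Big\{\int\varphi\,d\alpha+\int\psi\,d\beta\Big\},\tag{1}$$

where the maximum is over pairs satisfying $\varphi(s)+\psi(t)\le(s-t)^2$ (Villani, 2009). In particular, $W_2^2$ is convex under mixtures in each argument. For finitely supported measures, an optimal pair is computed by sorting. We may take $\varphi(s)=\min_{t\in\operatorname{supp}\beta}\{(s-t)^2-\psi(t)\}$, and we call this function a Kantorovich potential.

### 2.2. Sliced-Wasserstein barycenters

Write $g_\#\mu$ for the law of $\langle g,X\rangle$ when $X\sim\mu$. The squared sliced distance $SW_2^2(\mu,\nu)$ is the average of $W_2^2(\theta_\#\mu,\theta_\#\nu)$ over a uniform unit vector $\theta$. Given measures $\mu_1,\dots,\mu_J$ and nonnegative weights $\lambda_j$ summing to one, the objective is

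$$\mathcal F(\nu)=d\sum_j\lambda_j\,SW_2^2(\nu,\mu_j)=\sum_j\lambda_j\,\mathbb E\,W_2^2(g_\#\nu,g_\#\mu_j).\tag{2}$$

Here and below, $g$ is a standard Gaussian vector in $\mathbb R^d$. The factor $d$ fixes the scale, since $d\,SW_2^2(\delta_x,\delta_y)=|x-y|^2$. We call $\nu$ an *$\varepsilon$-barycenter* if $\mathcal F(\nu)\le\inf_{\mathcal P_2(\mathbb R^d)}\mathcal F+\varepsilon$.

Let $\beta_g$ be the measure with quantile function $b_g=\sum_j\lambda_jQ_{g_\#\mu_j}$. Expanding the squares in (1) gives

$$\mathcal F(\nu)=\mathcal G(\nu)+\sum_j\lambda_j\,\mathbb E\,W_2^2(g_\#\mu_j,\beta_g),\qquad \mathcal G(\nu)=\mathbb E\,W_2^2(g_\#\nu,\beta_g).\tag{3}$$

Thus $\mathcal F$ and $\mathcal G$ differ by a constant. Since $d\,SW_2^2\le W_2^2$, both $\sqrt{\mathcal F}$ and $\sqrt{\mathcal G}$ are 1-Lipschitz for $W_2$.

### 2.3. Inputs and complexity assumptions

The inputs are finitely supported in the unit ball and have rational data of total size $S$. A *cloud* is a uniform measure on a finite list of points, with repetitions allowed.

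MAX-CUT is NP-hard on simple graphs (Garey et al., 1976). Under the exponential time hypothesis (ETH), it has no $2^{o(n)}$-time algorithm on $n$-vertex graphs. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard linear-size reduction through not-all-equal satisfiability. We identify cuts with vectors in $\{\pm1\}^n$ and set $\operatorname{sgn}0=1$.

## 3. The Complexity of Sliced-Wasserstein Barycenters

### 3.1. Construction of the hard instance

Decompose $\mathbb R^{n+3}=\mathbb R^n\times\mathbb R^2\times\mathbb R$, and let $e$ be the last basis vector. Up to scaling, our two clouds are

$$\mathcal A=\{jLe,\ jLe:1\le j\le N\},\qquad \mathcal B=\{c_k+w_k,\ c_k-w_k:k\in\mathbb Z_N\}.\tag{4}$$

The points $c_k$ form a regular polygon of radius $R$ in the middle factor. The vectors $w_k\in\mathbb R^n$ encode the graph, and $1\ll R\ll L$.

The first cloud forces the barycenter to split into $N$ distant clusters. In each direction, sorting matches a cluster with one of the pairs $c_k\pm w_k$, and the index $k$ changes rapidly as the direction turns. Each cluster must therefore compromise between all the pairs. Its best choice is a pair of points whose axis maximizes

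$$H(y)=\frac1N\sum_k\mathbb E\,|\langle g,w_k\rangle|\,|\langle g,y\rangle|\tag{5}$$

over unit vectors $y$.

### 3.2. Connection with maximum cuts

We take the $w_k$ to be slightly rescaled pseudorandom sign vectors. Their fourth moments push the maximizers of (5) towards the vertices of a cube, and the rescaling ranks these vertices by cut value. This gives our first result.

**Theorem 1.** *There are constants $c,n_0$ and a deterministic polynomial-time algorithm with the following property. Given a simple graph on $n\ge n_0$ vertices, it outputs clouds $\mu_1,\mu_2$ of equal size in the unit ball of $\mathbb R^{n+3}$, with $\mu_1$ supported on a line. For the weights $(1/2,1/2)$, there is a cloud $\nu^\star$ of the same size in the unit ball such that every $\nu\in\mathcal P_2(\mathbb R^{n+3})$ with $\mathcal F(\nu)\le\mathcal F(\nu^\star)+n^{-c}$ satisfies*

$$\nu\big\{x:(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_n)\text{ is a maximum cut}\big\}\ge\tfrac12 .$$

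All proofs are given in the supplementary document. Because $\nu^\star$ is a cloud, the theorem covers both minimization over all measures and the particle formulation of Rabin et al. (2011). It has the following consequences.

**Corollary 1.** *Consider two clouds with equal weights.*

*(i) Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm outputs a finitely supported $\varepsilon$-barycenter in time $\operatorname{poly}(S,1/\varepsilon)$. Under ETH, none does so in time $2^{o(d)}\operatorname{poly}(S,1/\varepsilon)$, or in time $2^{\varepsilon^{-a}}\operatorname{poly}(S)$, where $a>0$ is an absolute constant.*

*(ii) Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH, respectively, the same bounds hold for randomized algorithms performing any of these tasks:*

- *drawing one sample from an $\varepsilon$-barycenter;*
- *estimating $\inf\mathcal F$ within $\varepsilon$;*
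- *minimizing within $\varepsilon$, over clouds in the unit ball with as many points as the inputs, the Monte Carlo version of (2) built from a sufficiently large polynomial number of independent uniform directions.*

Since $\inf\mathcal F\le\mathcal F(\delta_0)\le1$, part (i) also rules out a fully polynomial scheme with relative error.

### 3.3. Approximation in a principal subspace

Let $\Sigma=\sum_j\lambda_j\int yy^\top d\mu_j(y)$. Its trace is at most one, so only a few eigenvalues can be large. We show that $b_g$ is nearly determined by the components of $g$ along the corresponding eigenvectors. This is a conditional form of the concentration of random projections (Sudakov, 1978; Diaconis & Freedman, 1984).

We may therefore place a grid on a low-dimensional subspace and optimize its weights by stochastic mirror descent (Nemirovski et al., 2009). A similar pattern of spectral reduction followed by a net appears in agnostic learning (Diakonikolas et al., 2021).

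> **Algorithm 1.** Input: $(\mu_j,\lambda_j)_{j\le J}$ and $\varepsilon\in(0,1/2]$.
>
> 1. Set $r=\lceil\varepsilon^{-4}\log(1/\varepsilon)\rceil$ and $D=\min\{d,2r\}$. Identify the span $U$ of the top $D$ eigenvectors of $\Sigma$ with $\mathbb R^D$.
> 2. Let $\Lambda$ consist of the points of $(\varepsilon/\sqrt D)\mathbb Z^D$ of norm at most $2/\varepsilon$, and let $\nu_1$ be uniform on $\Lambda$.
> 3. Set $h=\varepsilon^5/d^2$ and $T=\lceil d^2\varepsilon^{-6}\log|\Lambda|\rceil$.
> 4. For $t=1,\dots,T$, draw a standard Gaussian $g_t$ and compute a Kantorovich potential $\varphi_t$ from $(g_t)_\#\nu_t$ to $\beta_{g_t}$. Set $\nu_{t+1}(x)\propto\nu_t(x)\exp(-h\varphi_t(\langle g_t,x\rangle))$.
> 5. Output $\hat\nu=T^{-1}\sum_{t\le T}\nu_t$.

### 3.4. Running-time analysis

For our second result we count real arithmetic operations, with Gaussian sampling, exponentials and symmetric eigendecomposition available.

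**Theorem 2.** *For an absolute constant $C$, Algorithm 1 satisfies $\mathbb E\,\mathcal F(\hat\nu)\le\inf\mathcal F+C\varepsilon$. Its number of operations is at most*

$$\operatorname{poly}(S)\cdot(1/\varepsilon)^{O(\min\{d,\ \varepsilon^{-4}\log(1/\varepsilon)\})}.$$

At accuracy $d^{-c}$, the exponential factor is $2^{O(d\log d)}$, while Corollary 1 excludes $2^{o(d)}$. At fixed accuracy, the cost is a polynomial in $S$ whose degree does not depend on the accuracy, the dimension or the number of measures.

## 4. Conclusion and Future Directions

We showed that sliced-Wasserstein barycenters are NP-hard for two point clouds, and that they admit an efficient approximation scheme at every fixed additive accuracy. Both results concern the worst case, and we have not optimized their exponents.

Three questions remain open: (i) the exact power of $1/\varepsilon$ in the exponent, (ii) whether a fixed *relative* error can be achieved in polynomial time, and (iii) which regularity assumptions on the inputs make high accuracy tractable.

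---

# Supplementary Document

## 1. Proof of Theorem 1

Throughout, $n$ is sufficiently large, $d=n+3$, and

$$\eta=n^{-8},\qquad\gamma=n^{-10},\qquad\delta=n^{-12}.$$

Call $x\in\mathbb R^d$ *bad* if the signs of its first $n$ coordinates do not form a maximum cut. We use three standard facts about $\theta=g/|g|$. It is independent of $|g|$, we have $\mathbb E|g|^2=d$, and

$$\mathbb P(|\langle\theta,v\rangle|\le t)\le t\sqrt d/|v|\qquad(v\ne0,\ t\ge0).\tag{S1}$$

We first choose the vectors $w_k$. For the edge set $E$, put

$$\chi(s)=-\sum_{\{i,j\}\in E}s_is_j=2\operatorname{cut}(s)-|E|.$$

Let $s^1,\dots,s^K\in\{\pm1\}^n$ be a list whose uniform distribution has 26-wise independent unbiased coordinates. Such a list, with $K=n^{O(1)}$, can be constructed in polynomial time (Alon et al., 1986). Set

$$w_k=(1+\eta\chi(s^k))\,s^k/\sqrt n .$$

Then $1/2\le|w_k|\le2$. We put $N=26K/\delta$, a multiple of $K$, and extend $w_k$ to $\mathbb Z_N$ with period $K$. Let $H^\star$ be the maximum of (5) on the unit sphere of $\mathbb R^d$.

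**Lemma S1.** *We have $1/4\le H^\star\le2$, and $H(y)\le H^\star-\gamma$ for every bad unit vector $y$.*

*Proof.* For unit vectors $u,v$, the classical arc-cosine formula (see Cho & Saul, 2009) gives

$$\mathbb E|\langle g,u\rangle||\langle g,v\rangle|=\tfrac2\pi\kappa(\langle u,v\rangle),\qquad\kappa(t)=\sqrt{1-t^2}+t\arcsin t.$$

Since $\kappa'=\arcsin$, the series $\kappa(t)=1+t^2/2+t^4/24+\cdots$ is even and has nonnegative coefficients, which sum to $\pi/2$. The bounds on $H^\star$ follow from $1\le\kappa\le\pi/2$.

For $x$ in the unit ball of $\mathbb R^n$ and $s$ uniform on $\{\pm1\}^n$, define

$$f_0(x)=\mathbb E\,\kappa(\langle s,x\rangle/\sqrt n),\qquad f_1(x)=\mathbb E\,\chi(s)\kappa(\langle s,x\rangle/\sqrt n),\qquad f=f_0+\eta f_1.$$

The argument has four steps.

(1) *Comparison of $H$ and $f$.* Let $y$ be a unit vector whose first $n$ coordinates form $x$. The terms of $\kappa$ of degree at most 24, multiplied by $1+\eta\chi(s)$, have the same mean on the list as on the whole cube. The remaining terms sum to at most $\frac\pi2(\langle s,x\rangle/\sqrt n)^{26}$. By Khintchine's inequality, this has mean $O(n^{-13})$ under both distributions. Hence

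$$H(y)=\tfrac2\pi f(x)+O(n^{-13}).\tag{S2}$$

(2) *Values at the vertices.* For $v\in\{\pm1\}^n$, the substitution $s_i\mapsto v_is_i$ gives

$$f(v/\sqrt n)=f_\star+\eta\tau\chi(v),\tag{S3}$$

where $f_\star=\mathbb E\,\kappa(\sum_is_i/n)$ and $\tau=\mathbb E\,s_1s_2\,\kappa(\sum_is_i/n)$. Every term of the series contributes nonnegatively to $\tau$, and the quadratic term contributes $n^{-2}$. Thus $\eta\tau\ge\gamma$.

(3) *Decay away from the vertices.* Each even moment of $\langle s,u\rangle$ is maximized over unit vectors $u$ when all $|u_i|$ are equal (Eaton, 1970). We recall the argument. For an integer $l\ge0$,

$$\mathbb E(u_1s_1+u_2s_2)^{2l}=\tfrac12\sum_{\pm}(u_1^2+u_2^2\pm2|u_1u_2|)^l,$$

which is nondecreasing in $|u_1u_2|$ when $u_1^2+u_2^2$ is fixed. By the binomial formula, equalizing two squared coordinates therefore cannot decrease an even moment of the full sum. Among the maximizers, one that minimizes $\sum_iu_i^4$ must then have equal squared coordinates.

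For $v=\operatorname{sgn}u$, the fourth moment $3-2\sum_iu_i^4$ falls short of its maximum by

$$2\sum_i(u_i^2-1/n)^2\ge\tfrac2n\,|u-v/\sqrt n|^2 .$$

Now write $x=tu$ with $t\in[0,1]$, $|u|=1$ and $\operatorname{sgn}u=\operatorname{sgn}x=v$. Put $\Delta=|x-v/\sqrt n|$. We compare $x$ with $u$ through the quadratic term of $\kappa$, and $u$ with $v/\sqrt n$ through the quartic term. All other terms have the favorable sign, so

$$f_0(x)\le f_\star-\frac{1-t^2}{2n}-\frac{|u-v/\sqrt n|^2}{12n^3}\le f_\star-\frac{\Delta^2}{24n^3}.$$

(4) *Conclusion.* We have $|\kappa'|\le\pi/2$ and $\mathbb E\chi^2=|E|\le n^2/2$. By Cauchy–Schwarz, $f_1$ is $n$-Lipschitz. Therefore

$$f(x)\le f_\star+\eta\tau\chi(v)+\eta n\Delta-\frac{\Delta^2}{24n^3}\le f_\star+\eta\tau\chi(v)+6n^{-11}.\tag{S4}$$

If $v$ is not a maximum cut, then $\chi(v)\le\max\chi-2$. By (S2)–(S4), a bad unit vector $y$ satisfies $H(y)\le H^\star-\frac4\pi\gamma+O(n^{-11})\le H^\star-\gamma$. ∎

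We next fix the polygon. Let

$$R=4d^2N^3/\delta,\qquad c_k=R\big(\cos(2\pi k/N),\sin(2\pi k/N)\big).$$

For $1\le j\le N$, put $r_j(g)=j$ if $\langle g,e\rangle>0$, and $r_j(g)=N+1-j$ otherwise. Sort the $2N$ projections of $\mathcal B$ on $g$ in increasing order. Denote the entries in positions $2r_j-1$ and $2r_j$ by $a_j(g)-h_j(g)$ and $a_j(g)+h_j(g)$. These are the entries that sorting matches with the two copies of $jLe$.

**Lemma S2.** *For every $j$, we have $0\le h_j\le2|g|$. The function $H_j(y)=\mathbb E\,h_j(g)|\langle g,y\rangle|$ satisfies $|H_j(y)-H(y)|\le\delta$ for all unit vectors $y$.*

*Proof.* If every $w_k$ were zero, the two entries would coincide. Sorting is 1-Lipschitz in the supremum norm and $|\langle g,w_k\rangle|\le2|g|$, so $h_j\le2|g|$.

Let $k_j(g)$ be the index of the $r_j$-th smallest of the numbers $\langle g,c_k\rangle$. It is almost surely unique and depends only on the last three coordinates of $g$.

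Let $\mathcal E$ be the event that $|\langle\theta,c_k-c_l\rangle|\le4$ for some $k\ne l$. Since $|c_k-c_l|\ge4R/N$, (S1) gives $\mathbb P(\mathcal E)\le N^3\sqrt d/R$. Outside $\mathcal E$, the projected pairs do not interleave, and $h_j=|\langle g,w_{k_j(g)}\rangle|$. Consequently,

$$\Big|H_j(y)-\mathbb E|\langle g,w_{k_j(g)}\rangle||\langle g,y\rangle|\Big|\le2d\,\mathbb P(\mathcal E)\le\delta/2 .$$

Let $O_l$ rotate the middle factor by the angle $2\pi l/N$ and fix the other coordinates. Then $k_j(O_lg)=k_j(g)+l$, so rotation invariance gives

$$\mathbb E|\langle g,w_{k_j(g)}\rangle||\langle g,y\rangle|=\mathbb E|\langle g,w_{k_j(g)+l}\rangle||\langle g,O_l^{-1}y\rangle| .$$

For $0\le l<K$, we have $|O_l^{-1}y-y|\le2\pi K/N$. Also $\mathbb E\langle g,w_{k_j(g)+l}\rangle^2\le4$, because the index is independent of the first $n$ coordinates. By Cauchy–Schwarz, replacing $O_l^{-1}y$ with $y$ changes the right side by at most $4\pi K/N\le\delta/2$. After this replacement, the average over $l=0,\dots,K-1$ equals $H(y)$ by periodicity. ∎

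We now separate the clusters. Define

$$z_j=\mathbb E[a_j(g)\,g],\qquad q_j(g)=a_j(g)-\langle g,z_j\rangle,$$

so that $\mathbb E[q_j(g)\,g]=0$. Changing the signs of the first $n$ coordinates of $g$ leaves $a_j$ unchanged. Hence the first $n$ coordinates of $z_j$ vanish.

We have $|a_j|\le(R+2)|g|$, and thus $|z_j|\le(R+2)\sqrt d$. With $B=4dR$, it follows that $|z_j|\le B$ and $|q_j|+h_j\le B|g|$. Set

$$Y=6NdB,\qquad L=32Nd^2Y^3/\delta,\qquad p_j=jLe+z_j.$$

For now, let the inputs be uniform on the dilated lists $2\mathcal A$ and $2\mathcal B$, with equal weights. Then $\beta_g$ is almost surely uniform on the $2N$ numbers

$$\langle g,p_j\rangle+q_j(g)\pm h_j(g).$$

Let $y^\star$ be a unit maximizer of $H$, and let $\nu^\star$ be uniform on the points $p_j\pm H^\star y^\star$. Finally, put $C_0=N^{-1}\sum_j\mathbb E[q_j^2+h_j^2]$.

**Lemma S3.** *We have $\mathcal G(\nu^\star)\le C_0-(H^\star)^2+4\delta$. Every $\nu\in\mathcal P_2(\mathbb R^d)$ satisfies*

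$$\mathcal G(\nu)\ge C_0-(H^\star)^2-6\delta+\tfrac\gamma4\,\nu(\mathrm{bad}).$$

*Proof.* For the upper bound, match the projections of $p_j\pm H^\star y^\star$ monotonically with the $j$-th pair of atoms of $\beta_g$. The mean cost for this pair is $q_j^2+(H^\star|\langle g,y^\star\rangle|-h_j)^2$. By Lemma S2,

$$\mathcal G(\nu^\star)\le C_0+(H^\star)^2-2H^\star(H^\star-\delta)\le C_0-(H^\star)^2+4\delta.$$

For the lower bound, fix $x\in\mathbb R^d$ and write

$$u_j=\langle g,x-p_j\rangle,\qquad\ell_j=u_j^2-2u_jq_j-2|u_j|h_j,\qquad\Psi(x)=\mathbb E\min_j\ell_j.$$

The cost of sending $\langle g,x\rangle$ to the atom labeled $(j,\sigma)$, with $\sigma=\pm1$, is

$$(u_j-q_j-\sigma h_j)^2\ge(q_j+\sigma h_j)^2+\min_i\ell_i .$$

Any coupling of $g_\#\nu$ with $\beta_g$ lifts to a coupling of $\nu$ with a uniform label. Averaging gives

$$\mathcal G(\nu)\ge C_0+\int\Psi\,d\nu .\tag{S5}$$

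It remains to bound $\Psi$ pointwise. With $Z=B|g|$, we have

$$(|u_j|-Z)^2-Z^2\le\ell_j\le(|u_j|+Z)^2-Z^2.\tag{S6}$$

Let $p_i$ be a center nearest to $x$, and put $y=x-p_i$. We distinguish two cases.

*Case $|y|>Y$.* By (S1), the probability that $|\langle\theta,x-p_j\rangle|\le3B$ for some $j$ is at most $3NB\sqrt d/Y\le1/2$. On this event, $\min_j\ell_j\ge-Z^2$. On its complement, $\min_j\ell_j\ge3Z^2$. The event is independent of $Z$, so $\Psi(x)\ge0$.

*Case $|y|\le Y$.* The centers are at least $L/2$ apart, so $|x-p_j|\ge L/4$ for $j\ne i$. By (S6), the inequality $\ell_j<\ell_i$ forces $|u_j|\le|u_i|+2Z\le2Y|g|$. By (S1), this last bound on $|u_j|$ holds for some $j\ne i$ with probability at most $8NY\sqrt d/L$, and the event depends only on $\theta$. Moreover, $\ell_i-\min_j\ell_j\le4Y^2|g|^2$ by (S6). Hence

$$\Psi(x)\ge\mathbb E\ell_i-32Nd^{3/2}Y^3/L\ge|y|^2-2H_i(y)-\delta ,$$

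where we used $\mathbb E[q_ig]=0$. If $y=0$, this gives $\Psi(x)\ge-\delta$. Otherwise, completing the square and applying Lemma S2 gives

$$\Psi(x)\ge-\big(H(y/|y|)+\delta\big)^2-\delta\ge-H(y/|y|)^2-6\delta .$$

The vectors $x$ and $y$ share their first $n$ coordinates. If $x$ is bad, Lemma S1 therefore gives $H(y/|y|)^2\le(H^\star-\gamma)^2\le(H^\star)^2-\gamma/4$.

Since $(H^\star)^2\ge\gamma/4$, in all cases

$$\Psi(x)\ge-(H^\star)^2-6\delta+\tfrac\gamma4\mathbf 1\{x\text{ is bad}\}.$$

Inserting this in (S5) proves the lemma. ∎

### 1.1. Completion of the proof

By (3) and Lemma S3,

$$\mathcal F(\nu)\le\mathcal F(\nu^\star)+2\delta\quad\Longrightarrow\quad\nu(\mathrm{bad})\le48\delta/\gamma\le\tfrac12 .\tag{S7}$$

Divide all coordinates by $4NL$. This preserves signs, puts the inputs in the ball of radius $1/2$, and puts $\nu^\star$ in the unit ball. The tolerance in (S7) becomes $2\varepsilon_0$, where $\varepsilon_0=\delta/(4NL)^2$.

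Only the polygon has irrational coordinates. Round each point of the second cloud by at most $\varepsilon_0/10$, and call the resulting objective $\mathcal F'$. The triangle inequality gives $|\sqrt{\mathcal F}-\sqrt{\mathcal F'}|\le\varepsilon_0/10$ everywhere.

Suppose that $\mathcal F'(\nu)\le\mathcal F'(\nu^\star)+\varepsilon_0$. Since $\mathcal F'(\nu^\star)\le4$, both values are at most $5$. Thus $|\mathcal F-\mathcal F'|\le\varepsilon_0/2$ at $\nu$ and at $\nu^\star$, and (S7) applies.

The parameters $K,N,R,B,Y,L$ are all polynomial in $n$. Hence the rounded clouds can be computed in polynomial time, and $\varepsilon_0\ge n^{-c}$ for an absolute constant $c$. ∎

## 2. Proof of Corollary 1

(i) Run the assumed algorithm on the instance of Theorem 1 with $\varepsilon=n^{-c}$. One of the output atoms has the sign pattern of a maximum cut, and we can evaluate the cuts of all atoms. We have $d=n+3$ and $S=n^{O(1)}$. Polynomial running time would thus give $\mathrm P=\mathrm{NP}$. Either of the other two running times, with $a<1/c$, would solve MAX-CUT in time $2^{o(n)}$.

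(ii) We treat the three tasks in order.

*Sampling.* Each sample gives a maximum cut with probability at least $1/2$. We repeat and keep the best cut.

*Estimating the value.* Lemma S3 and (S2)–(S4) give, before rescaling,

$$\inf\mathcal G=C_0-(H^\star)^2+O(\delta),\qquad H^\star=\tfrac2\pi\big(f_\star+\eta\tau\max\chi\big)+O(n^{-11}).$$

An estimate for the rounded instance within $\varepsilon_0$ determines the unscaled $\inf\mathcal F$ within $O(\delta)$. We also have

$$C_0=N^{-1}\sum_j\big(\mathbb E[a_j^2+h_j^2]-|z_j|^2\big).$$

These expectations, the vectors $z_j$ and the constant in (3) are means of explicit functions of $g$ with polynomially bounded second moments. Monte Carlo averaging therefore gives $C_0$ and that constant within $\delta$ in polynomial time. The numbers $f_\star$ and $\tau$ are explicit binomial sums. Since $H^\star\ge1/4$ and $\eta\tau\ge n^{-10}$, we recover the integer $\max\chi$.

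*The Monte Carlo objective.* For $2N$-point clouds in the unit ball, each direction contributes a term in $[0,4d]$. This term is $4d$-Lipschitz in the largest displacement of a point. Apply Hoeffding's inequality on a net of size $(O(d)/\varepsilon)^{2Nd}$, with $\varepsilon=n^{-c}$. Polynomially many directions then approximate the objective uniformly within $\varepsilon/3$, with probability at least $0.9$. On this event, every $\varepsilon/3$-minimizer satisfies the hypothesis of Theorem 1. ∎

## 3. Proof of Theorem 2

In this section, $Z$ is a standard scalar Gaussian. For a function $v_g(u)$ on $\mathbb R^d\times(0,1)$, write $\|v\|^2=\mathbb E\int_0^1v_g(u)^2\,du$. If $\Phi$ is even and convex, Jensen's inequality gives

$$\mathbb E\int_0^1\Phi(b_g(u))\,du\le\sum_j\lambda_j\int\mathbb E\,\Phi(|y|Z)\,d\mu_j(y)\le\mathbb E\,\Phi(Z).\tag{S8}$$

In particular, $\mathcal G(\delta_0)=\|b\|^2\le1$. By the triangle inequality, $\mathcal G(\nu)\le1$ implies $\int|x|^2d\nu\le4$.

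Assume first that $d>2r$. Let $V\subset U$ be the span of the top $r$ eigenvectors of $\Sigma$. On $V^\perp$, all eigenvalues of $\Sigma$ are at most $1/r$. Obtain $\tilde g$ from $g$ by independently resampling its component in $V^\perp$.

**Lemma S4.** *We have $\|b_g-b_{\tilde g}\|=O(\varepsilon)$.*

*Proof.* Coupling the projections of each input point and using convexity, we obtain for any $g,g'$

$$\int_0^1(b_g-b_{g'})^2du\le\langle g-g',\Sigma(g-g')\rangle .$$

Let $\Pi$ be the orthogonal projection onto functions that are constant on each of $m$ equal subintervals of $(0,1)$. Each of the $m$ orthonormal coefficients of $\Pi b_g$ is $r^{-1/2}$-Lipschitz in the $V^\perp$ component of $g$. The Gaussian Poincaré inequality, applied conditionally on the $V$ component, gives

$$\|\Pi(b_g-b_{\tilde g})\|^2\le2m/r .$$

Next, clip $b_g$ to $[-t,t]$. The clipped function is monotone, so its oscillations on the subintervals sum to at most $2t$. Its distance from the range of $\Pi$ is therefore at most $t/\sqrt m$. By (S8), the squared norm of the clipping error is at most $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. Choosing $t=\sqrt{2\log m}$ yields

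$$\|b_g-b_{\tilde g}\|\le\sqrt{2m/r}+2\,\frac{1+\sqrt{2\log m}}{\sqrt m}.$$

For $m=\lceil\sqrt{r\log r}\,\rceil$, this is $O((\log r/r)^{1/4})=O(\varepsilon)$. ∎

**Lemma S5.** *In every dimension, some probability measure on $\Lambda$ has objective $\mathcal G$ at most $\inf\mathcal G+O(\varepsilon)$.*

*Proof.* Take $X\sim\nu$ with $\mathcal G(\nu)\le\min\{1,\inf\mathcal G+\varepsilon\}$. We modify $\nu$ in three steps.

(1) *Restriction to $U$.* This step is needed only when $d>2r$. Write $X=X_V+X_\perp$. For fixed $g$, let $\alpha_g$ be the law of $\langle g,X_V\rangle+|X_\perp|Z$, with $Z$ independent of $X$. Then $\alpha_g$ is the conditional mean of the measure $\tilde g_\#\nu$ given $g$. Convexity of $W_2^2$ and Lemma S4 give

$$\big(\mathbb EW_2^2(\alpha_g,\beta_g)\big)^{1/2}\le\big(\mathbb EW_2^2(\tilde g_\#\nu,\beta_g)\big)^{1/2}\le\sqrt{\mathcal G(\nu)}+O(\varepsilon).$$

Let $\xi$ be an independent standard Gaussian vector in the $r$-dimensional space $U\cap V^\perp$. Let $\nu'$ be the law of $X'=X_V+|X_\perp|\,\xi/\sqrt r$. It is supported in $U$ and has the same second moment as $\nu$.

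The projection $g_\#\nu'$ is the law of $\langle g,X_V\rangle+\zeta|X_\perp|Z$, where $\zeta\sqrt r$ is the norm of the component of $g$ in $U\cap V^\perp$. Thus

$$\mathbb EW_2^2(g_\#\nu',\alpha_g)\le4\,\mathbb E(\zeta-1)^2\le4\,\mathbb E(\zeta^2-1)^2=8/r .$$

It follows that $\mathcal G(\nu')\le\mathcal G(\nu)+O(\varepsilon)$. When $d\le2r$, we set $X'=X$.

(2) *Truncation.* Move the mass on $\{|X'|>1/\varepsilon\}$ to the origin. This mass is at most $4\varepsilon^2$. For each $g$, keep the optimal coupling of $X'$ with a variable $B_g\sim\beta_g$. By Cauchy–Schwarz and (S8), the cost increases by at most

$$\mathbb E\big[B_g^2\,\mathbf 1\{|X'|>1/\varepsilon\}\big]\le\sqrt{3\cdot4\varepsilon^2}.$$

(3) *Rounding.* Move each point to a nearest point of the lattice. The displacement is at most $\varepsilon/2$, so the new point belongs to $\Lambda$ and $\sqrt{\mathcal G}$ increases by at most $\varepsilon/2$. ∎

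### 3.1. Completion of the proof

Adding a constant to a potential does not change the update. We may therefore assume that $l_t(x)=\varphi_t(\langle g_t,x\rangle)$ has minimum zero on $\Lambda$. The oscillation of $l_t$ is at most the largest transport cost between a projected grid point and an atom of $\beta_{g_t}$. Hence

$$0\le l_t\le9|g_t|^2/\varepsilon^2,\qquad\mathbb E\max_\Lambda l_t^2\le243\,d^2/\varepsilon^4 .$$

Let $\nu$ be the measure from Lemma S5. By (1),

$$W_2^2((g_t)_\#\nu_t,\beta_{g_t})-W_2^2((g_t)_\#\nu,\beta_{g_t})\le\int l_t\,d(\nu_t-\nu).$$

Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, the update gives

$$h\int l_t\,d(\nu_t-\nu)\le\mathrm{KL}(\nu\,|\,\nu_t)-\mathrm{KL}(\nu\,|\,\nu_{t+1})+\frac{h^2}2\max_\Lambda l_t^2 .$$

We sum over $t$ and take expectations. The direction $g_t$ is independent of $\nu_t$, and $\mathcal G$ is convex under mixtures. Therefore

$$\mathbb E\,\mathcal G(\hat\nu)-\mathcal G(\nu)\le\frac{\log|\Lambda|}{hT}+\frac{243\,h\,d^2}{2\varepsilon^4}=O(\varepsilon).$$

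Lemma S5 and (3) now give the error bound.

Finally, the cubes of side $\varepsilon/\sqrt D$ centered at the points of $\Lambda$ have disjoint interiors and lie in the ball of radius $3/\varepsilon$. Comparing volumes gives $|\Lambda|\le(13/\varepsilon^2)^D$. Each of the $T$ iterations costs $\operatorname{poly}(S,|\Lambda|)$ operations, so the total is $\operatorname{poly}(S)\,(1/\varepsilon)^{O(D)}$. ∎
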